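# MMAdam: Competing with the Best Momentum Schedule in Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kabiri et al. bound the regret of their optimizer AMAdam by $O(d\sqrt T)$, assuming bounded gradients, bounded iterates and geometrically vanishing momentum. This paper gives a multi-momentum redesign, MMAdam, with a stronger guarantee. For convex losses on a box with sides at most $D$, its regret is $O(D\sum_i\sqrt{V_{T,i}})$, with no gradient bound and no momentum parameter to tune. Here $V_{T,i}$ is the least cost of cutting the gradients of coordinate $i$ into intervals and choosing a momentum $\beta$ for each. An interval of length $n$ costs the running maximum of $\sum_{s,t}\beta^{|s-t|}g_sg_t$ times a factor of order $\log\log n$. The bound is always within a constant factor of Adagrad's, and it can be far smaller. We prove that no online algorithm can replace $\log\log n$ by a factor of smaller order. If a gradient bound is known, a similar guarantee holds on $\mathbb R^d$ for each comparator, without bounded iterates. There are linear losses on which AMAdam, with the schedules of its convergence theorem, has regret $\Omega(\sqrt T)$ while MMAdam has regret $O(\sqrt{\log\log T})$. Each round takes $O(\log^2T)$ time and memory per coordinate.

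**Keywords:** Online Convex Optimization, Adaptive Momentum, Data-Dependent Regret, Lower Bounds

## 1 Introduction

Momentum averages successive gradients, so that their oscillations cancel before they reach the parameters. AMAdam [1] relies on this twice: the momentum gives the direction of the step, and the running maximum of its absolute value sets the step size.

The standard regret bounds do not reflect this cancellation. The bound for AMAdam, like those for AMSGrad [3–5], gets worse as the momentum grows. The reference data-dependent bound for coordinate-wise methods is still that of Adagrad [6, 7], which uses no momentum and ignores the signs of the gradients.

This paper proves a regret bound that benefits from cancellation at every time scale, even when the useful scale changes during the run. The bound is for a new algorithm, Multi-Momentum Adam (MMAdam). Section 4 shows that AMAdam itself cannot satisfy it.

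The contributions are the following.

- **Stronger Regret Bound**: For convex losses on a bounded box, MMAdam competes with the best piecewise-constant momentum schedule, restarted at each switch and chosen in hindsight for each coordinate. Any number of switches is allowed (Theorem 1).
- **Fewer Assumptions**: A bounded box removes the need for a gradient bound. A known gradient bound removes the need for a bounded domain or bounded iterates (Theorem 1).
- **Matching Lower Bound**: The doubly logarithmic price of competing with these schedules is optimal among all online algorithms (Theorem 2).
- **Separation**: Every projected method with constant or geometrically decaying momentum and deterministic non-increasing steps has polynomial regret on some sequence where MMAdam has regret $O(\sqrt{\log\log T})$ (Theorem 3).
- **Repeated Passes**: Suppose a fixed set of smooth convex losses is processed in epochs, in any order, and the box contains an unconstrained minimizer of their sum. Then the regret against that minimizer is $\tilde O(T^{1/3})$, without knowledge of the epoch length (Corollary 1).

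Section 2 reviews earlier bounds. Section 3 presents the algorithm and the main theorems, and Section 4 compares it with other methods. Sections 5 and 6 discuss limitations and open questions. Appendix A contains the proofs of the theorems and the corollary.

## 2 Related work

**Notation:** The domain is a box $\mathcal F=\prod_{i=1}^d\mathcal F_i$, whose sides are closed, possibly unbounded, intervals. Projection onto a side is written $\Pi$. In round $t$ the learner plays $\theta_t\in\mathcal F$ and observes a subgradient $g_t$ of a convex loss $f_t$ at $\theta_t$. The regret is
$$R(T,u)=\sum_{t=1}^T\big(f_t(\theta_t)-f_t(u)\big),\qquad R(T)=\sup_{u\in\mathcal F}R(T,u).$$
We write $\|g_{1:T,i}\|^2=\sum_{t\le T}g_{t,i}^2$ and use the convention $0^0=1$.

### 2.1 AMAdam

AMAdam is the following variant of Adam [2]:
$$m_t=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t,\quad \hat m_t=\frac{m_t}{1-\beta_1^t},\quad \hat v_t=\max(\hat v_{t-1},|\hat m_t|),\quad \theta_{t+1}=\theta_t-\frac{\alpha_t\hat m_t}{\sqrt{\hat v_t}+\epsilon}.$$
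Theorem 1 of [1] takes $\alpha_t=\alpha/\sqrt t$ and $\beta_{1,t}=\beta_1\lambda^{t-1}$ with $\lambda<1$. It assumes $\|g_t\|_\infty\le G$ and that the iterates have $\ell_\infty$-diameter at most $D$. It states that
$$R(T)\le\frac{dG^{1/2}D^2}{2\alpha(1-\beta_1)}\sqrt T+\frac{\beta_1dG^{1/2}D^2}{2\alpha(1-\beta_1)(1-\lambda)^2}+\frac{\alpha G^{3/2}d}{1-\beta_1}\sqrt T.\tag{1}$$

### 2.2 AMSGrad with constant momentum

The first analyses of AMSGrad also needed vanishing momentum [3, 4]. Alacaoglu et al. [5] obtained $O(\sqrt T)$ regret with constant $\beta_1$, and their decomposition remains in use [21]. Their bound still contains the factor $1/(1-\beta_1)$.

### 2.3 Adagrad

On a box with sides at most $D$, Adagrad has regret at most $\sqrt2D\sum_i\|g_{1:T,i}\|$ [6, 7]. Scale-free versions are studied in [8]. For smooth losses, Gao et al. [12] replace the observed gradients by the gradients at the comparator.

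### 2.4 Bounds that use correlations between gradients

The closest work concerns delayed feedback. McMahan and Streeter [9] bound regret by a running maximum of squared gradients plus cross products with outstanding gradients; see also [10]. Momentum acts as a geometric delay, and our quantity $Q_\beta$ is the corresponding expression. In those papers the delays are imposed on the learner. Here the learner competes with the best choice of them.

Optimistic methods [11] pay $\big(\sum_t(g_t-\tilde g_t)^2\big)^{1/2}$ for predictions $\tilde g_t$. These bounds are incomparable with ours. They are better for constant gradients. On the other hand, take $g_t=\sigma_t-\sigma_{t-1}$ with $\sigma_0=0$ and independent random signs $\sigma_t$. Every predictor has expected squared error at least $T$, while our $V_T$ is $O(\log\log T)$.

Jin et al. [13] prove a benefit of momentum for least-mean-squares tracking. Several simultaneous momenta are used in [14], and a normalizer built from squared momenta is used in [15].

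**Table 1** Regret guarantees on a domain of $\ell_\infty$-diameter $D$, with tuned step sizes and up to absolute constants.

| Method | Momentum | Bound |
|---|---|---|
| AMAdam [1] | geometrically vanishing | $dDG\sqrt T/(1-\beta_1)$, leading term |
| AMSGrad [5] | constant | $O(\sqrt T)$, with a factor depending on $\beta_1,\beta_2$ |
| Adagrad [6, 7] | none | $D\sum_i\Vert g_{1:T,i}\Vert$ |
| MMAdam | learned | $D\sum_i\sqrt{V_{T,i}}$, where $V_{T,i}\le\Vert g_{1:T,i}\Vert^2$ |

## 3 Multi-Momentum Method – MMAdam

The coordinates are treated separately, so we describe one of them. The algorithm keeps a collection of *tracks*. A track $e$ has a fixed momentum $\beta_e$ and budget $b_e$, and three variables: a buffer $M_e$, an energy $Q_e$ and a weight $y_e$. Its *type* is the pair $(\beta_e,b_e)$. The available momenta are
$$\beta^{(0)}=1,\qquad\beta^{(k)}=\frac{2^k-1}{2^k+1}\quad(k\ge1).$$
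There is also one *plain* track without momentum, which is replaced in every round.

Each round has three stages:

1. Update the buffers, and close every track whose energy has exceeded its budget.
2. Redistribute the freed weight, favoring tracks that are cheap or already heavy.
3. Add the price of this redistribution to the normalizer $\hat v_t$, and average the points proposed by the tracks.

**Algorithm 1** MMAdam, one coordinate.

**Require:** $\alpha>0$, $\hat v_0\ge0$ and $\theta_1$. Initially $S_0=G_0=0$ and no track is open. Stay at $\theta_1$ until the first nonzero gradient, and count that round as $t=1$.

**For** $t=1,2,\dots$

1. Set $S_t=S_{t-1}+g_t$, $G_t=\max(G_{t-1},|g_t|)$ and $\gamma_t=\max(g_t^2,G_t^2/t^2)$. Set $\bar\gamma_t=2^{\lceil\log_2\gamma_t\rceil}$ and $\Lambda_t=\lceil2\log_2t\rceil$.
2. For each open track, set $Q_e\leftarrow Q_e+g_t^2+2\beta_eM_eg_t$, and then $M_e\leftarrow\beta_eM_e+g_t$.
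3. Close the plain track and all tracks with $Q_e>b_e$. Set $\rho_t=1-\sum_{e\text{ open}}y_e$.
4. Form the set $\mathcal O_t$ of *offered* tracks. Any new track starts with $M_e=Q_e=y_e=0$.
   - Open and offer a plain track of type $(0,\gamma_t)$, with prior $p_e=1/2$.
   - For integers $0\le j,k\le\Lambda_t$, offer the open track of type $(\beta^{(k)},2^j\bar\gamma_t)$, opening one if there is none. Its prior in this round is $p_e=1/[2(j+1)(j+2)(k+1)(k+2)]$.
5. Compute
$$\tau_t=\frac{\rho_t}{\sum_{e\in\mathcal O_t}(y_e+p_e)/b_e},\qquad\Delta_{e,t}=\frac{\tau_t(y_e+p_e)}{b_e}\quad(e\in\mathcal O_t).$$
Add $\Delta_{e,t}$ to $y_e$, and set $\hat v_t=\hat v_{t-1}+\sum_{e\in\mathcal O_t}b_e\Delta_{e,t}$.
6. Set
$$\theta_{t+1}=\sum_{e\text{ open}}y_e\,\Pi\Big(\theta_1-\frac{\alpha}{\sqrt{\hat v_t}}(S_t-\beta_eM_e)\Big).$$

Step 5 adapts the multiplicative update for online fractional covering [17], with tracks playing the role of the permits in Meyerson's parking permit problem [18]. Step 6 uses the lazy projection of dual averaging [16].

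### 3.1 Mathematical intuition and main theorem

For a scalar sequence $g$, an interval of rounds $I=[a,c]$ and $\beta\in[0,1]$, define the *energy* and its running maximum:
$$Q_\beta(I)=\sum_{s,t\in I}\beta^{|s-t|}g_sg_t,\qquad\hat Q_\beta(I)=\max_{t\in I}Q_\beta([a,t]).$$
Thus $Q_0$ is the sum of squares and $Q_1$ is the square of the sum.

To see why this quantity matters, run unconstrained momentum descent with constant $\beta$ and constant step $\eta$. With $M_t=\beta M_{t-1}+g_t$ and $m_t=(1-\beta)M_t$, the iterate is $\theta_{t+1}=\theta_1-\eta(S_t-\beta M_t)$. Expanding the products gives
$$\sum_{t\le T}g_t(\theta_t-u)=\frac\eta2Q_\beta([1,T])-\frac\eta2S_T^2-(u-\theta_1)S_T\le\frac{(u-\theta_1)^2}{2\eta}+\frac\eta2Q_\beta([1,T]).$$
So momentum replaces $Q_0$ by $Q_\beta$. Oscillating gradients favor large $\beta$, and persistent gradients favor small $\beta$.

Our benchmark chooses $\beta$ separately on each interval of an arbitrary partition. Put $\ell(n)=1+\ln(1+\ln n)$ and
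$$V_T=\min_{\mathcal P}\sum_{I\in\mathcal P}\ell(|I|)\min_{\beta\in[0,1]}\hat Q_\beta(I),\tag{2}$$
where $\mathcal P$ ranges over all partitions of $\{1,\dots,T\}$ into intervals. Write $V_{T,i}$ for this quantity in coordinate $i$. Singletons and the one-interval partition give, respectively,
$$V_{T,i}\le\|g_{1:T,i}\|^2\qquad\text{and}\qquad V_{T,i}\le\ell(T)\min_\beta\hat Q_\beta([1,T]).$$

**Theorem 1.** *(Convergence) Let the losses be convex, and put*
$$B_{T,i}=\min\{4\|g_{1:T,i}\|^2,\ 1200\,V_{T,i}\}.$$
*Algorithm 1 satisfies the following for all $T\ge1$ and all $u\in\mathcal F$.*

*(a) If every side of $\mathcal F$ has length at most $D$, and $\alpha=D/2$, $\hat v_0=0$, then*
$$R(T,u)\le5D\sum_{i=1}^d\sqrt{B_{T,i}}\le\min\Big\{10D\sum_{i=1}^d\|g_{1:T,i}\|,\ \ 175D\sum_{i=1}^d\sqrt{V_{T,i}}\Big\}.$$

*(b) If $\mathcal F$ is any box, $\|g_t\|_\infty\le G$ for all $t$, and $\hat v_0=G^2>0$, then for every $\alpha>0$*
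$$R(T,u)\le\sum_{i=1}^d\Big(\frac{(u_i-\theta_{1,i})^2}{2\alpha}+7\alpha\Big)\sqrt{G^2+B_{T,i}}.$$

*Both bounds also hold for the linearized regret $\sum_t\langle g_t,\theta_t-u\rangle$.*

When $\|g_t\|_\infty\le G$, part (a) gives at most $10\,dDG\sqrt T$. For every $\alpha$, the right side of (1) is at least $\sqrt2\,dDG\sqrt T/(1-\beta_1)$. This exceeds $14\,dDG\sqrt T$ at the default $\beta_1=0.9$.

### 3.2 Efficiency and Characteristics

At time $t$ there are $O(\log^2(t+1))$ open tracks per coordinate (Lemma 2). The algorithm uses one subgradient per round and does not need the horizon. In case (a) its only input is the box.

The factor $\ell$ in (2) cannot be improved. Let $V^\circ_T$ be defined as in (2), with $\ell$ replaced by $1$.

**Theorem 2.** *(Optimality) There are absolute constants $c>0$ and $T_0$ with the following property. Let $T\ge T_0$ and $\mathcal F=[-D/2,D/2]^d$. For every online algorithm, possibly randomized and knowing $T$, there are linear losses with $g_t\in\{-1,1\}^d$ such that*
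$$\mathbb E\,R(T)\ge cD\sqrt{\ell(T)}\sum_{i=1}^d\sqrt{V^\circ_{T,i}}.$$
*Consequently, if $\ell$ is replaced in (2) by a nonnegative function that is $o(\log\log n)$, no algorithm has regret $O(D\sum_i\sqrt{V_{T,i}})$ on all sequences.*

## 4 Comparisons

The comparisons below are proved. No numerical experiments are reported.

### 4.1 Oscillating gradients

The order $\sqrt T$ in (1) is attained by AMAdam on a very simple input. Take $f_t(\theta)=(-1)^{t+1}\theta$, and fix any $\alpha>0$, $\beta_1<1$ and $\lambda<1$. The update is $\theta_{t+1}=\theta_t-\eta_tm_t$, where $\eta_t$ is non-increasing and of order $t^{-1/2}$. Since $|m_t-g_t|\le2\beta_1\lambda^{t-1}$ is summable, the iterates are bounded by the alternating series test. For even $T$,
$$R(T)=\sum_{t<T,\ t\text{ odd}}\eta_tm_t=\Theta(\sqrt T).$$
Here $V_T\le\ell(T)$, so Theorem 1(b) gives MMAdam regret $O(\sqrt{\log\log T})$ against any fixed comparator.

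Neither constant momentum nor better step sizes close this gap in general. Call the following a *monotone momentum method* on $[-1,1]$:
$$m_t=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t,\qquad\theta_{t+1}=\Pi(\theta_t-\eta_tm_t),\qquad\beta_{1,t}=\beta_1\lambda^{t-1}.$$
Here $m_0=0$, $\beta_1\in[0,1)$ and $\lambda\in[0,1]$. The steps $\eta_1\ge\eta_2\ge\dots\ge0$ may be any deterministic functions of $T$ and the gradients seen so far. This class includes projected AMAdam, AMSGrad and Adagrad.

**Theorem 3.** *(Separation) For every monotone momentum method and every $T\ge8$, there are linear losses with $|g_t|\le1$ and $V_T\le\ell(T)+1$ on which the following hold.*

*(a) If $\lambda=1$, then $R(T)\ge\frac1{128}\max\{T^{1/4},\sqrt{(1-\beta_1)T}\}-4$.*

*(b) If $\lambda<1$, let $t_0\ge2$ be even with $\beta_1\lambda^{t_0-1}\le1/4$. If $T\ge8t_0$, then $R(T)\ge\frac1{128}\sqrt T-2t_0$.*

*On the same losses, MMAdam tuned as in Theorem 1(a) has regret at most $350\sqrt{\ell(T)+1}$.*

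Part (a) allows $\beta_1$ to be tuned to the horizon.

### 4.2 Repeated passes over a dataset

For smooth losses, Theorem 1 gives a bound that does not depend on the trajectory. Put $N_\beta=(1+\beta)/(1-\beta)$, with $N_1=\infty$.

**Corollary 1.** *In the setting of Theorem 1(a), let every $f_t$ be convex on $\mathbb R^d$ with $L$-Lipschitz gradient in the Euclidean norm, where $L>0$. Fix $u\in\mathcal F$ and put $K=175D\sqrt{\ell(T)}$. Let $\hat Q^u_{\beta,i}$ be $\hat Q_\beta([1,T])$ for the sequence $\partial_if_t(u)$. Then*
$$R(T,u)\le\sum_{i=1}^d\inf_{0\le\beta<1}\Big\{K\sqrt{\hat Q^u_{\beta,i}}+\tfrac12K^2LN_\beta\Big\}.$$
*If also $\|\sum_{s\le t}\nabla f_s(u)\|_\infty\le w$ for all $t\le T$, then*
$$R(T,u)\le d\Big(2Kw+\tfrac12K^2L+5(K^4Lw^2T)^{1/3}\Big).$$

Suppose each epoch presents the same losses $F_1,\dots,F_n$ in an arbitrary order, and $u\in\mathcal F$ satisfies $\sum_j\nabla F_j(u)=0$. Then $w=\max_i\sum_j|\partial_iF_j(u)|$ is admissible, and the regret is $O(T^{1/3}(\log\log T)^{2/3})$ for a fixed dataset. The comparator-gradient bound of [12] has order $\sqrt T$ here, unless every $\nabla F_j(u)$ vanishes.

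## 5 Discussion

**Memory:** AMAdam stores two auxiliary numbers per coordinate, whereas MMAdam stores $O(\log^2T)$. Theorem 3 shows that some change to AMAdam is needed. It does not show that this much memory is needed.

**Constants:** The constant in front of $\sqrt{V_{T,i}}$ is large and has not been optimized. The gains over Adagrad are asymptotic.

**Scope of the Lower Bound:** Theorem 2 concerns schedules with restarts. It does not determine the exact price of competing with a single constant momentum. We also do not claim that the exponent $1/3$ in Corollary 1 is optimal.

**Convexity:** All the guarantees concern convex losses. They make no claim about training neural networks.

## 6 Conclusion and Future work

On a bounded box, an online learner can match the energy of the best piecewise-constant momentum schedule, up to a doubly logarithmic factor of optimal order. The resulting bound recovers the rate of AMAdam's theorem and Adagrad's data-dependent bound, and it improves on both when gradients cancel.

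Two questions remain. One is whether a bounded number of buffers suffices. The other is whether a single algorithm can combine this guarantee with optimistic bounds.

## 7 Appendix A: Convergence Proof

In Lemmas 1–6 we work in one coordinate, call its interval $\mathcal F$, and translate so that $\theta_1=0$. We assume $g_1\ne0$. This loses nothing: leading zero gradients contribute no linearized regret, and deleting them does not increase $V_T$. Write $\delta_t=\hat v_t-\hat v_{t-1}$, and put $\Delta_{e,t}=0$ if $e\notin\mathcal O_t$.

### 7.1 Proof of Theorem 1

**Lemma 1.** *Let $I=[a,c]$, $M_{a-1}=0$ and $M_t=\beta M_{t-1}+g_t$.*

*(a) $Q_\beta([a,t])=M_t^2+(1-\beta^2)\sum_{s=a}^{t-1}M_s^2$. In particular, $\sqrt{Q_\beta}$ is a seminorm of the gradient sequence.*

*(b) $Q_\beta(J)\le4\hat Q_\beta(I)$ for every interval $J\subseteq I$.*

*(c) For $\beta,\beta'<1$, $Q_{\beta'}(I)\le\max(N_\beta/N_{\beta'},N_{\beta'}/N_\beta)\,Q_\beta(I)$.*

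*(d) If $|I|\le N_\beta$, then $Q_1(I)\le2Q_\beta(I)$.*

*Proof.* (a) Adding round $t$ changes $Q_\beta$ by $g_t^2+2\beta M_{t-1}g_t=M_t^2-\beta^2M_{t-1}^2$. Sum over $t$.

(b) The restriction of $g$ to $J$ is the difference of its restrictions to two prefixes of $I$. Apply the triangle inequality.

(c) The numbers $\beta^{|k|}$ are the Fourier coefficients of the Poisson kernel, so
$$Q_\beta(I)=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\big|\sum_{t\in I}g_te^{\mathrm it\omega}\big|^2}{N_\beta^{-1}\cos^2(\omega/2)+N_\beta\sin^2(\omega/2)}\,d\omega.$$
Compare the denominators for $\beta$ and $\beta'$.

(d) We have $\sum_{t\in I}g_t=M_c+(1-\beta)\sum_{s=a}^{c-1}M_s$. By Cauchy–Schwarz and (a), its square is at most $(1+(|I|-1)/N_\beta)Q_\beta(I)$. ∎

A track opened in round $s$ therefore holds the energy $Q_{\beta_e}([s+1,t])$ in round $t>s$.

**Lemma 2.** *At the end of each round $t$ the weights of the open tracks sum to one, and*
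$$\rho_tg_t^2\le\delta_t\le2\gamma_t,\qquad\delta_t\le2\tau_t,\qquad\tau_t\le2b_e\ \ (e\in\mathcal O_t),\qquad g_t^2\le4\hat v_t.$$
*There are $O(\log^2(t+1))$ open tracks.*

*Proof.* The increments $\Delta_{e,t}$ sum to $\rho_t$, so the weights sum to one. Every offered budget is at least $\gamma_t$, which gives $\delta_t\ge\rho_t\gamma_t\ge\rho_tg_t^2$.

The plain track contributes $1/(2\gamma_t)$ to the denominator of $\tau_t$. Hence $\tau_t\le2\gamma_t\rho_t\le2b_e$ for $e\in\mathcal O_t$. The priors sum to at most one, so, with the weights taken before step 5,
$$\delta_t=\tau_t\sum_{e\in\mathcal O_t}(y_e+p_e)\le\tau_t(2-\rho_t)\le2\gamma_t\rho_t(2-\rho_t)\le2\gamma_t.$$
This also shows $\delta_t\le2\tau_t$.

A track that survives round $t$ has $M_{t-1}^2,M_t^2\le b_e$, so $g_t^2\le4b_e$. A new track has $b_e\ge g_t^2$. Therefore $\hat v_t\ge\sum_{e\text{ open}}y_eb_e\ge g_t^2/4$.

Finally, consider a non-plain track opened in round $s$ and still open at the end of round $t$. Its budget lies in $[G_s^2/s^2,\,4s^2G_s^2]$, and $g_r^2\le4b_e$ for $s<r\le t$. So the budget is a power of two in $[G_t^2/(4t^2),\,4t^2G_t^2]$. There are at most $\Lambda_t+1$ momenta and at most one open track of each type. ∎

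**Definition 1.** For $\eta>0$ put
$$x_\eta(A)=\Pi(-\eta A),\qquad h_\eta(A)=\min_{x\in\mathcal F}\Big\{xA+\frac{x^2}{2\eta}\Big\}.$$
The minimum is attained at $x_\eta(A)$. Put also
$$U_\eta(S,W)=xS+\frac{x^2}{2\eta}-\frac{\eta W^2}2,\qquad\text{where }x=x_\eta(S-W).$$

**Lemma 3.** *The function $U_\eta(S,W)$ is non-increasing in $\eta$. For $\beta\in[0,1]$,*
$$U_\eta(S,W)\le U_\eta(S,\beta W),\qquad h_\eta(S)-\frac{\eta W^2}2\le U_\eta(S,W)\le h_\eta(S).$$

*Proof.* The function $U$ is continuous and has two regimes. When $-\eta(S-W)\in\mathcal F$, substitution gives $U=-\eta S^2/2$. Otherwise $x$ is a fixed endpoint of $\mathcal F$. In both regimes $U$ is non-increasing in $\eta$. Its derivative in $W$ is $0$ in the first regime and $-\eta W$ in the second. Integrate from $W=0$, where $U=h_\eta(S)$. ∎

The next lemma bounds the regret of the mixture by the price of its weights. Denote by $y_{e,t}$ and $M_{e,t}$ the values at the end of round $t$.

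**Lemma 4.** *Let $\xi_1\ge\dots\ge\xi_T>0$. Put $z_1=0$ and, for $t\ge2$,*
$$z_t=\sum_ey_{e,t-1}\,x_{e,t},\qquad x_{e,t}=x_{\xi_t}(S_{t-1}-\beta_eM_{e,t-1}),$$
*where the sum is over the tracks open at the end of round $t-1$. Then for all $u\in\mathcal F$,*
$$\sum_{t=1}^Tg_t(z_t-u)\le\frac{u^2}{2\xi_T}+2\sum_{t=1}^T\xi_t\delta_t.$$

*Proof.* Put $H_t=h_{\xi_t}(S_t)$. Fix a track that is open at the end of a round $s<T$. Let $c$ be the smaller of $T$ and the round in which it closes. We drop the index $e$ from $\beta,b,M,Q$ and write $U_t=U_{\xi_t}(S_t,\beta M_t)$.

For $s<t\le c$ we have $S_t-M_t=S_{t-1}-\beta M_{t-1}$ and $Q_t-Q_{t-1}=M_t^2-\beta^2M_{t-1}^2$. Definition 1 and Lemma 3 give
$$\begin{aligned}g_tx_{e,t}&=U_{\xi_t}(S_t,M_t)-U_{\xi_t}(S_{t-1},\beta M_{t-1})+\tfrac12\xi_t(Q_t-Q_{t-1})\\&\le U_t-U_{t-1}+\tfrac12\xi_t(Q_t-Q_{t-1}).\end{aligned}$$
Lemma 3 also gives $U_c\le H_c$ and, since $M_s^2\le Q_s$, that $U_s\ge H_s-\xi_sQ_s/2$. We have $Q_t\le b$ for $s\le t<c$. Summing by parts,
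$$\begin{aligned}X_{e,s}:=\sum_{t=s+1}^c(g_tx_{e,t}-H_t+H_{t-1})&\le\frac12\sum_{t=s}^{c-1}(\xi_t-\xi_{t+1})Q_t+\frac12\xi_cQ_c\\&\le\frac12(\xi_s-\xi_c)b+\frac12\xi_cQ_c.\end{aligned}$$
If the track survives round $c$, then $Q_c\le b$. Otherwise $Q_c\le(\sqrt b+|g_c|)^2\le2b+2g_c^2$. In both cases
$$X_{e,s}\le\xi_sb_e+\xi_cg_c^2\,\mathbf 1\{e\text{ closes in round }c\}.$$

Now $y_{e,t-1}=\sum_{s<t}\Delta_{e,s}$, and these weights sum to one. The total weight closed in a round $t\ge2$ is $\rho_t$. Hence
$$\sum_{t=2}^T(g_tz_t-H_t+H_{t-1})=\sum_{s<T}\sum_e\Delta_{e,s}X_{e,s}\le\sum_{s=1}^T\xi_s\delta_s+\sum_{t=2}^T\xi_t\rho_tg_t^2.$$
In the first round, $g_1z_1-H_1\le\xi_1g_1^2/2$ and $\rho_1=1$. Add this inequality, and use $\rho_tg_t^2\le\delta_t$ and $H_T\le uS_T+u^2/(2\xi_T)$. ∎

It remains to bound the normalizer. We first bound its growth while one track is on offer.

**Lemma 5.** *Suppose a track with budget $b$ is offered, with prior at least $p>0$, in every round of a set $\mathcal T$. Then $\sum_{t\in\mathcal T}\delta_t\le4b\ln(1+1/p)$.*

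*Proof.* While the track is open, $y+p$ is non-decreasing and stays in $[p,1+p]$. In each round of $\mathcal T$ it is multiplied by at least $1+\tau_t/b$. Therefore $\sum_{t\in\mathcal T}\ln(1+\tau_t/b)\le\ln(1+1/p)$. By Lemma 2, $\tau_t/b\le2$ and $\delta_t\le2\tau_t$. Conclude with $\ln(1+x)\ge x/2$ on $[0,2]$. ∎

**Lemma 6.** $\hat v_T-\hat v_0\le\min\{4\sum_{t\le T}g_t^2,\ 1200V_T\}$.

*Proof.* Call a round *floored* if $\gamma_t\ne g_t^2$. Such a round has $t\ge2$. By Lemma 2, the floored rounds contribute at most $2G_T^2\sum_{t\ge2}t^{-2}\le2G_T^2$ to $\sum_t\delta_t$. Every other round contributes at most $2g_t^2$. This proves the first bound.

For the second bound, fix a partition and momenta that attain $V_T$. Lemma 1(b), applied to singletons, gives $G_T^2\le4V_T$. So the floored rounds contribute at most $8V_T$.

Fix an interval $I$ of the partition, with length $n$, momentum $\beta$ and $q=\hat Q_\beta(I)$. If $q=0$, all its rounds are floored. Otherwise let $b$ be the power of two with $8q\le b<16q$. A non-floored round $t\in I$ has $\bar\gamma_t<2g_t^2\le8q\le b$. Thus $b=2^{j_t}\bar\gamma_t$ for a positive integer $j_t$. Put $\mu=\log_2n$.

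*Rounds with $j_t>\min(\Lambda_t,\mu)$.* Here $\gamma_t\le2^{-j_t}b\le b(t^{-2}+n^{-1})$. These rounds contribute at most $2b(\pi^2/6+1)\le6b$.

*The remaining non-floored rounds.* Let $I'$ consist of the first $\min(n,\lfloor N_\beta\rfloor)$ rounds of $I$, and let $I''=I\setminus I'$. We assign an index $k$ to each nonempty part.

- On $I'$ take $k=0$.
- On $I''$ take $k\ge1$ with $2^{k-1}\le N_\beta<2^k$. Every $t\in I''$ satisfies $t>N_\beta$, and also $n>N_\beta$. Hence $k\le\Lambda_t$ and $k\le\mu+1$.

Note that $N_{\beta^{(k)}}=2^k$ for $k\ge1$. By Lemma 1(d) on $I'$, Lemma 1(c) on $I''$, and then Lemma 1(b), every subinterval $J$ of either part satisfies
$$Q_{\beta^{(k)}}(J)\le2Q_\beta(J)\le8q\le b.$$
So a track of type $(\beta^{(k)},b)$ that is opened during a part is not closed during that part. At most two tracks of this type are therefore offered in each part: one opened before it and one opened during it.

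In every remaining round one of these at most four tracks is offered, with prior at least
$$p=\frac1{2(\mu+1)(\mu+2)^2(\mu+3)}.$$
We have $1+1/p\le2(\mu+2)^4\le32(1+\ln n)^4$, so $\ln(1+1/p)\le4\ell(n)$. By Lemma 5, the remaining rounds contribute at most $4\cdot4b\cdot4\ell(n)=64b\ell(n)$.

Altogether the non-floored rounds of $I$ contribute at most $70b\ell(n)\le1120\,q\,\ell(n)$. Summing over the partition and adding $8V_T$ gives the second bound. ∎

*Proof of Theorem 1.* Put $\eta_t=\alpha/\sqrt{\hat v_t}$. Since $\delta_t/\sqrt{\hat v_t}\le2(\sqrt{\hat v_t}-\sqrt{\hat v_{t-1}})$, we have $\sum_t\eta_t\delta_t\le2\alpha\sqrt{\hat v_T}$.

(a) Lemma 4 with $\xi_t=\eta_t$ gives
$$\sum_tg_t(z_t-u)\le\Big(\frac{D^2}{2\alpha}+4\alpha\Big)\sqrt{\hat v_T}=3D\sqrt{\hat v_T}.$$
We have $\theta_1=z_1$. For $t\ge2$, the point $\theta_t$ is given by the same formula as $z_t$, with $\eta_{t-1}$ in place of $\eta_t$. Because $0\in\mathcal F$, we have $|\Pi(z)-\Pi(\kappa z)|\le(1-\kappa)|\Pi(z)|\le(1-\kappa)D$ for $\kappa\in[0,1]$. Using $|g_t|\le2\sqrt{\hat v_t}$ from Lemma 2,
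$$|g_t(\theta_t-z_t)|\le2\sqrt{\hat v_t}\,D\Big(1-\frac{\eta_t}{\eta_{t-1}}\Big)=2D\big(\sqrt{\hat v_t}-\sqrt{\hat v_{t-1}}\big).$$
Summing gives $\sum_tg_t(\theta_t-u)\le5D\sqrt{\hat v_T}$.

(b) Take $\xi_t=\eta_{t-1}$, so that $z_t=\theta_t$. Since $\delta_t\le2G^2\le2\hat v_{t-1}$, we have $\xi_t\le\sqrt3\,\eta_t$. Lemma 4 gives
$$\sum_tg_t(\theta_t-u)\le\Big(\frac{u^2}{2\alpha}+4\sqrt3\,\alpha\Big)\sqrt{\hat v_T},$$
and $4\sqrt3<7$.

In both cases, apply Lemma 6 and sum over the coordinates. Convexity gives $R(T,u)\le\sum_t\langle g_t,\theta_t-u\rangle$. ∎

### 7.2 Proof of Theorem 2

We use random signs, in the spirit of the correspondence between regret and martingale inequalities [20]. The mechanism is the one behind Chung's law of the iterated logarithm [19]: almost every round lies in a block on which the random walk is unusually flat.

**Lemma 7.** *For a simple random walk $Z$ and real $r\ge1$,*
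$$\Pr\Big(\max_{t\le n}|Z_t|\le r\Big)\ge e^{-2.5n/r^2}.$$

*Proof.* Let $r'=\lfloor r\rfloor+1$ and $\phi=\pi/(2r')\le\pi/4$. The process $\cos(\phi Z_t)/\cos^t\phi$ is a martingale that starts at $1$ and vanishes when $|Z_t|=r'$. Stopping it there shows that the probability is at least $\cos^n\phi$. Finally, $\cos\phi\ge e^{-\phi^2}$ on $[0,\pi/4]$, and $\phi^2\le2.5/r^2$. ∎

**Lemma 8.** *For independent uniform signs $g_t$ and all large $T$, $\mathbb E V_T^\circ\le CT/\ell(T)$ with an absolute constant $C$.*

*Proof.* Let $k$ be the largest integer with $k^{2k}\le\sqrt T$. Put
$$\nu=\tfrac15\ln k,\qquad n_j=k^{2j},\qquad r_j=\sqrt{n_j/\nu}.$$
For large $T$, $\nu$ is at least a constant multiple of $\ell(T)$, and $r_j\ge1$ for $j\ge1$.

Let $T'$ be the largest multiple of $n_k$ not exceeding $T$. For each $0\le j\le k$, tile $[1,T']$ by consecutive blocks of length $n_j$. Call a block $I$ of level $j\ge1$ *flat* if $\hat Q_1(I)\le9|I|/\nu$.

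Fix $t\le T'$, and let $I_0\subset\dots\subset I_k$ be the blocks containing it. The set $I_j\setminus I_{j-1}$ consists of at most two intervals. Let $A_j$ be the event that, on each of them, all partial sums from its left end have modulus at most $r_j$. The events $A_1,\dots,A_k$ are independent, and Lemma 7 gives $\Pr(A_j)\ge e^{-2.5\nu}=k^{-1/2}$.

Let $C_j$ be the event that some partial sum of $I_{j-1}$, taken from its left end, exceeds $r_j$ in modulus. Kolmogorov's inequality gives $\Pr(C_j)\le n_{j-1}/r_j^2=\nu/k^2$.

On $A_j\setminus C_j$, every partial sum of $I_j$ has modulus at most $3r_j$, so $I_j$ is flat. Hence, for large $T$,
$$\Pr(t\text{ lies in no flat block})\le e^{-\sqrt k}+\frac\nu k\le\frac1\nu.$$

Partition $[1,T]$ into the maximal flat blocks, which are disjoint, and singletons. Use $\beta=1$ on the blocks. Each singleton costs $1$, so
$$\mathbb EV_T^\circ\le\frac{9T}\nu+\frac T\nu+\sqrt T=O\Big(\frac{T}{\ell(T)}\Big).\qquad∎$$

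*Proof of Theorem 2.* Let all $g_{t,i}$ be independent uniform signs. Any algorithm has expected total loss zero. Hölder's inequality and $\mathbb EZ_T^4\le3T^2$ give
$$\mathbb ER(T)=\frac{dD}2\,\mathbb E|Z_T|\ge\frac{dD}2\sqrt{T/3}.$$
By Lemma 8 and Jensen's inequality, $\mathbb E\sum_i\sqrt{\ell(T)V_{T,i}^\circ}\le d\sqrt{CT}$. With $c=1/(2\sqrt{3C})$, the difference between the two sides of the claimed inequality has nonnegative mean. So the inequality holds for some sign sequence.

For the last assertion, replacing $\ell$ by $\ell'$ in (2) gives a quantity at most $\max_{n\le T}\ell'(n)\cdot V^\circ_T$. If $\ell'(n)=o(\log\log n)$, this maximum is $o(\ell(T))$. Since $V_T^\circ>0$ for sign sequences, the assertion follows. ∎

### 7.3 Proof of Theorem 3

Put $n=2\lfloor T/4\rfloor$, so that $T/4\le n\le T/2$. Let $1\le r\le\sqrt n$ be an integer chosen below. The gradients come in three phases.

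- Take $g_1=1/2$ and $g_t=(-1)^{t+1}$ for $2\le t\le n$. These determine $\theta_{n+1}$. Choose $u\in\{-1,1\}$ with $|\theta_{n+1}-u|\ge1$.
- Take $g_t=-u/r$ for $n<t\le n+r^2$.
- Take $g_t=0$ afterwards.

The partial sums in the first phase are $\pm1/2$. Using one interval with $\beta=1$ for that phase, and singletons elsewhere, gives $V_T\le\ell(T)+1$. Theorem 1(a) with $D=2$ then gives the bound for MMAdam.

Write the method as $\theta_{t+1}=\Pi(\theta_t-\kappa_t\tilde m_t)$, where $\tilde m_t$ is a fixed positive multiple of $m_t$ and $\kappa_t$ is non-increasing. We will find an even $t_0\le n/2$ and a number $P\ge1$ with $r^2P\le n$ such that
$$(-1)^{t+1}\tilde m_t\ge\tfrac12\quad(t_0\le t\le n),\qquad\sum_{t=n+1}^{n+r^2}|\tilde m_t|\le2rP.\tag{3}$$

Assume (3) for now, and put $\kappa=\kappa_n$. The first $t_0$ rounds contribute at least $-2t_0$ to $R(T,u)$.

Take an odd $t$ with $t_0<t<n$. Before projection, step $t-1$ moves up by at least $\kappa/2$, and step $t$ moves down by at least $\kappa/2$. So rounds $t$ and $t+1$ together contribute $\theta_t-\theta_{t+1}\ge\min(\kappa/2,2)$. There are $(n-t_0)/2\ge n/4$ such pairs. Each round of the second phase contributes $|\theta_t-u|/r\ge0$.

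If $\kappa\le1/(4rP)$, the iterate moves by at most $1/2$ during the second phase, which therefore contributes at least $r/2$. Otherwise the pairs contribute at least $n/(32rP)\ge r/32$. In either case
$$R(T)\ge r/32-2t_0.\tag{4}$$

(a) Let $\beta=\beta_1$ and $\tilde m_t=m_t/(1-\beta)$. By induction, for $t\le n$,
$$\tilde m_t=\frac{(-1)^{t+1}-\frac12(1-\beta)\beta^{t-1}}{1+\beta},$$
so $\frac12\le(-1)^{t+1}\tilde m_t\le1$. Take $t_0=2$ and $P=\min(r^2,1/(1-\beta))$. For $1\le s\le r^2$ we have $|\tilde m_{n+s}|\le\beta^s+P/r$. The sum of these bounds is at most $P+rP\le2rP$, so (3) holds.

Choose $r=\lfloor\max(n^{1/4},\sqrt{(1-\beta)n})\rfloor$. Then $r^2P\le n$ and $r\ge\frac14\max(T^{1/4},\sqrt{(1-\beta)T})$. Apply (4).

(b) Let $\tilde m_t=m_t$, and take $t_0$ from the statement. Always $|m_t|\le1$. For $t_0\le t\le n$ we have $g_tm_t\ge1-2\beta_{1,t}\ge1/2$. For $1\le s\le r^2$ we have $|m_{n+s}|\le4^{-s}+1/r$. So (3) holds with $P=1$. Choose $r=\lfloor\sqrt n\rfloor\ge\sqrt T/4$ and apply (4). ∎

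### 7.4 Proof of Corollary 1

A convex function on $\mathbb R^d$ with $L$-Lipschitz gradient satisfies [22, Theorem 2.1.5]
$$f_t(\theta_t)-f_t(u)\le\langle g_t,\theta_t-u\rangle-\frac1{2L}\|g_t-\nabla f_t(u)\|_2^2.$$
Put $E_i=\sum_t(g_{t,i}-\partial_if_t(u))^2$. The one-interval partition, the triangle inequality and Lemma 1(c) give, for each $\beta<1$,
$$\sqrt{V_{T,i}}\le\sqrt{\ell(T)}\Big(\sqrt{\hat Q^u_{\beta,i}}+\sqrt{N_\beta E_i}\Big).$$
Insert this into the linearized form of Theorem 1(a). The first claim follows from
$$K\sqrt{N_\beta E_i}-\frac{E_i}{2L}\le\frac12K^2LN_\beta.$$

For the second claim, let $S^u_t$ and $M^u_t$ be the partial sums and the buffer of the sequence $\partial_if_t(u)$. Summation by parts gives
$$M_t^u=S_t^u-(1-\beta)\sum_{s<t}\beta^{t-1-s}S_s^u,$$
so $|M_t^u|\le2w$. Since $1-\beta^2\le4/N_\beta$, Lemma 1(a) gives $\sqrt{\hat Q^u_{\beta,i}}\le2w+4w\sqrt{T/N_\beta}$. Choosing $\beta$ with
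$$N_\beta=\max\big\{1,\ (w\sqrt T/(KL))^{2/3}\big\}$$
yields the stated bound. ∎
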